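\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\n}{\hat n}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\Tr}{Tr}

\title{Stochastic Collapse Path by Path:\\ How One Integrating Factor Proves Attractivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the stochastic collapse theorem of Chen, Kunin, Yamamura and Ganguli, which gives a condition for stochastic gradient flow to stay near an affine invariant set in any dimension.
We multiply the squared distance to the set by an integrating factor that cancels its noise.
A Taylor expansion shows that the product is nonincreasing along almost every trajectory, and taking one expectation gives the theorem.
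The argument needs no singular Lyapunov function, no Markov property and no maximal inequality.
The same identity yields exponential rates of collapse, a condition for escape, and both directions of the one-dimensional criterion.
\end{abstract}

\section{Introduction}

Symmetries of a neural network create affine subspaces of parameters that stochastic gradient descent (SGD) cannot leave, such as those on which a neuron vanishes or two neurons coincide.
Chen et al.~\cite{chen} showed that gradient noise can hold the dynamics near such a subspace even when the loss pushes away from it.
Their main theorem \cite[Theorem~4.2]{chen} gives a sufficient condition for this in terms of second derivatives of the loss and of the noise covariance.
They motivate it by geometric Brownian motion, which can be solved explicitly, but prove it through the stability theory of Markov processes.
We show that the elementary device that solves geometric Brownian motion already proves the general theorem.
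We make two contributions:
\begin{enumerate}
\item We prove the theorem under its original hypotheses from Taylor's and It\^o's formulas, by exhibiting a \emph{pathwise monotone quantity} (Sec.~\ref{sec:main}). The entire proof is App.~\ref{app:main}.
\item We read off from the same computation how fast trajectories collapse and when they must escape (Sec.~\ref{sec:rates}). These consequences are not needed for the main theorem.
\end{enumerate}

\section{Related Work}

\textbf{Stochastic collapse.}
The only earlier proof of the theorem that we know is the original one \cite[App.~E]{chen}.
It shows that a small power of the distance to the invariant set is a supermartingale and applies a maximal inequality of Kushner~\cite{kushner}.
Ramachandran and Sra~\cite{rs} take a drift inequality on a whole neighborhood of the set as their definition of attractivity; it is the inequality $\Phi_\delta\ge0$ below.
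From it they obtain an escape bound by applying It\^o's formula to a fractional power of the distance, followed by Doob's inequality.
Escape bounds of the form of Eq.~\ref{eq:bound} thus appear in both works.
Ziyin et al.~\cite{ziyin} study the discrete-time question near saddle points through Lyapunov exponents.

\textbf{Stabilization by noise.}
For an equilibrium point, the use of $\|x\|^p$ with small $p$, of $\log\|x\|$, and of comparison with the linearized equation is classical; see Khasminskii~\cite{khas} and Mao~\cite{mao}.
Appleby, Mao and Rodkina~\cite{amr} use sign conditions of the same kind as $\Phi_\delta\ge0$ to stabilize nonlinear equations.
Because these test functions are singular at the equilibrium, such arguments are usually preceded by a lemma showing that the equilibrium is never reached.

\textbf{Integrating factors.}
Removing multiplicative noise with a stochastic exponential is the textbook way to solve a scalar linear equation~\cite{oksendal}.
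Exponential representations of a Lyapunov function along a nonlinear equation are also known.
Cox, Hutzenthaler and Jentzen \cite[Proposition~2.12]{chj} use one to study dependence on initial values, and trace it to work of Taniguchi, Li and Zhang.
Benoist, Pellegrini and Ticozzi \cite[Proposition~4.4]{bpt} use one to bound the rate at which quantum trajectories approach a subspace.
The device is therefore not ours. Our contribution is the short proof it gives of the collapse theorem, which invokes none of these results.

\section{An Integrating Factor Confines the Dynamics near Invariant Sets}
\label{sec:main}

As in \cite{chen}, we model SGD by \emph{stochastic gradient flow (SGF)},
\begin{equation}
\label{eq:sgf}
d\theta_t=-\nabla\Lo(\theta_t)\,dt+\sqrt{2D(\theta_t)}\,dB_t .
\end{equation}
Here $\Lo$ is the loss, $D$ is the positive semidefinite diffusion matrix, and $B$ is a standard Brownian motion in $\mathbb R^d$.
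Let $A\subsetneq\mathbb R^d$ be an affine subspace, $A_c$ its open $c$-neighborhood, and $P_\perp$ the orthogonal projection onto its normal space.
Write $D_\perp=P_\perp DP_\perp$ and $r_t=\operatorname{dist}(\theta_t,A)$.
A continuous process \emph{obeys Eq.~\ref{eq:sgf} in $A_c$} if, from each starting point in $A_c$, it satisfies the equation until it leaves $A_c$.

\begin{definition}[Invariance and Stochastic Attractivity \cite{chen,kushner}]
The set $A$ is invariant if the process started at any point of $A$ almost surely never leaves it.
An invariant set is stochastically attractive if, for all $\epsilon,\rho>0$, there is $\kappa>0$ such that $\mathbb P[\sup_{t\ge0}r_t\ge\epsilon]\le\rho$ from every starting point with $r_0<\kappa$.
\end{definition}

\textbf{A guiding example.}
For geometric Brownian motion $d\theta_t=\mu\theta_t\,dt+\zeta\theta_t\,dB_t$, the explicit solution gives
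\[
\theta_t^2\,e^{\delta\zeta^2t-2\zeta B_t}=\theta_0^2\,e^{(2\mu-(1-\delta)\zeta^2)t}.
\]
If $\mu<\zeta^2/2$ and $\delta>0$ is small, the right side is nonincreasing.
Then $|\theta_t|^\delta\le|\theta_0|^\delta e^{\delta\zeta B_t-\delta^2\zeta^2t/2}$, and the last factor is a martingale of mean one.
The same reasoning works for SGF once $\zeta B_t$ is replaced by the accumulated radial noise per unit distance.

\begin{theorem}[Stochastic Attraction in Any Dimension {\cite[Theorem~4.2]{chen}}]
\label{thm:main}
Let $A$ be an affine invariant set\footnote{In \cite{chen}, invariance is part of the definition of attractivity and is an explicit hypothesis of Theorem~E.1, from which Theorem~4.2 is deduced.} of a process obeying Eq.~\ref{eq:sgf} in $A_c$.
Assume that on $A_c$ the loss is $C^3$, and that the first and second derivatives of $\Lo$, the second derivatives of $D$, and the entries of $\sqrt D$ are $L$-Lipschitz.
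Suppose that for some $\delta>0$,
\begin{equation}
\label{eq:hyp}
\nabla_{\n}^2\big(\n\T D\n\big)>\delta
\qquad\text{and}\qquad
\nabla_{\n}^2\Big(\Lo-\tfrac12\Tr D_\perp+(1-\delta)\,\n\T D\n\Big)>0
\end{equation}
at every point of $A$ and for every unit normal $\n$.
Then $A$ is stochastically attractive.
More precisely, there is $\epsilon_0>0$ such that
\begin{equation}
\label{eq:bound}
\mathbb P\Big[\sup_{t\ge0}r_t\ge\epsilon\Big]\le\Big(\frac{r_0}{\epsilon}\Big)^{\delta}
\qquad\text{whenever } r_0<\epsilon\le\epsilon_0 .
\end{equation}
\end{theorem}

The proof (App.~\ref{app:main}) writes the noise term of $d(r_t^2)$ as $2r_t^2\,dM_t$ for a martingale $M$, and shows that
\[
r_t^2\,e^{\delta\langle M\rangle_t-2M_t}\quad\text{is nonincreasing until $r_t$ reaches $\epsilon$.}
\]

\textbf{Where the savings come from.}
The original proof has an analytic half and a probabilistic half, and each becomes shorter.
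The analytic half writes the generator of a power of $r$ in terms of a quotient whose numerator and denominator both vanish on $A$.
It shows that the denominator is positive nearby, finds the limit by L'H\^opital's rule, and makes the limit uniform through a long estimate of the quotient's derivative.
We never form this quotient, and uniformity comes directly from the Taylor remainder.

The probabilistic half uses strong existence and uniqueness, the strong Markov property, membership of a nonsmooth function in the domain of the stopped generator, and Kushner's inequality.
We replace all four by the product rule and one expectation.
Applying It\^o's formula directly to $r^\delta$ or $\log r$, as in \cite{rs,khas,mao}, would still require an argument at $r=0$.
We apply it only to a square, an exponential and their product, so we never have to ask whether the process reaches $A$ or what it does afterwards.

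\section{The Same Identity Gives Rates of Collapse and Escape}
\label{sec:rates}

For $a\in A$ and a unit normal $\n$, set
\[
\alpha(a,\n)=\nabla_{\n}^2\Big(\Lo-\tfrac12\Tr D_\perp+\n\T D\n\Big)(a),
\qquad \alpha_-=\inf\alpha,\qquad \alpha_+=\sup\alpha .
\]
Eq.~\ref{eq:hyp} implies $\alpha_-\ge\delta^2$.
The next result shows that $\alpha_->0$ alone suffices, with no lower bound on the noise, and that confined trajectories converge to $A$.

\begin{theorem}[Collapse and Escape]
\label{thm:rates}
Assume the hypotheses of Theorem~\ref{thm:main} other than Eq.~\ref{eq:hyp}.
For all sufficiently small $\epsilon>0$ and all starting points with $0<r_0<\epsilon$, the following hold.
\begin{enumerate}
\item[(i)] If $\alpha_->0$, then $A$ is stochastically attractive. Almost surely on the event that $r_t$ never reaches $\epsilon$, all limit points of $t^{-1}\log r_t$ as $t\to\infty$ lie in $[-\alpha_+,-\alpha_-]$.
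\item[(ii)] If $\alpha_+<0$, then $r_t$ reaches $\epsilon$ almost surely, so $A$ is not stochastically attractive.
\end{enumerate}
\end{theorem}

In one dimension $\alpha_-=\alpha_+$, and we recover \cite[Theorem~4.1]{chen} without its assumption $D''(0)>0$.

\begin{corollary}[The One-Dimensional Criterion]
\label{cor:1d}
Let $d=1$, let $A=\{0\}$ be invariant for Eq.~\ref{eq:sgf}, and let $\Lo'$ and $D$ be $C^2$.
Put $\alpha=\Lo''(0)+\frac12D''(0)$.
Then $A$ is stochastically attractive if $\alpha>0$, and is not if $\alpha<0$.
\end{corollary}

Both statements are proved in App.~\ref{app:rates}.

\section{Conclusion}

Near an affine invariant set, the noise in the squared distance is a bounded multiple of the squared distance itself.
An integrating factor removes it, and the collapse theorem reduces to the sign of one Taylor coefficient.

\textbf{Limitations and open questions.}
Like the original theorem, our results concern SGF rather than discrete SGD, and affine rather than curved sets.
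They do not decide the case $\alpha_-\le0\le\alpha_+$, where the answer can depend on how the trajectory divides its time between attracting and repelling directions.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Translate so that $0\in A$.
Write $\theta=a+r\n$, where $a\in A$, $r=\|P_\perp\theta\|$ and $r\n=P_\perp\theta$, with $\n=0$ when $r=0$.
Constants in $O(\cdot)$ depend only on $d$, $L$ and $\delta$.

\medskip\noindent
\textbf{Step 1: Taylor's formula.}
Started at $a\in A$, the process $P_\perp\theta_t$ is identically zero.
So are its drift $-\int_0^tP_\perp\nabla\Lo\,ds$ and its quadratic variation $2\int_0^tD_\perp\,ds$.
Differentiating at $t=0$ gives $P_\perp\nabla\Lo(a)=0$ and $D_\perp(a)=0$.
Since $D_\perp=(\sqrt DP_\perp)\T(\sqrt DP_\perp)$ and $\sqrt D$ is Lipschitz, it follows that $D_\perp=O(r^2)$.
The lower-order Taylor terms along the segment from $a$ to $\theta$ therefore vanish, and as the second derivatives are Lipschitz,
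\[
r\,\n\T\nabla\Lo(\theta)=r^2\,\nabla_{\n}^2\Lo(a)+O(r^3),
\qquad
D_\perp(\theta)=\tfrac12r^2\,\nabla_{\n}^2D_\perp(a)+O(r^3).
\]
Using $\n\T D\n=\n\T D_\perp\n$, we obtain
\begin{equation}
\label{eq:taylor}
\begin{aligned}
\Phi_\delta(\theta)&:=r\,\n\T\nabla\Lo-\Tr D_\perp+(2-\delta)\,\n\T D\n\\
&\phantom{:}=r^2\,\nabla_{\n}^2\Big(\Lo-\tfrac12\Tr D_\perp+\big(1-\tfrac\delta2\big)\n\T D\n\Big)(a)+O(r^3).
\end{aligned}
\end{equation}
Adding $\delta/2$ times the first inequality of Eq.~\ref{eq:hyp} to the second gives $\Phi_\delta\ge\frac12\delta^2r^2-O(r^3)$.
Hence there is $\epsilon_0\in(0,c)$ with $\Phi_\delta\ge0$ whenever $r\le\epsilon_0$.

\medskip\noindent
\textbf{Step 2: The integrating factor.}
Let $r_0<\epsilon\le\epsilon_0$ and $\tau=\inf\{t:r_t\ge\epsilon\}$.
Put $v_t=\sqrt{2D(\theta_t)}\,\n_t/r_t$ if $t<\tau$ and $r_t>0$, and $v_t=0$ otherwise.
Before time $\tau$ we have, whether or not $r=0$,
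\[
r^2v=\sqrt{2D}\,P_\perp\theta,\qquad r^2\|v\|^2=2\,\n\T D\n .
\]
Since $D_\perp=O(r^2)$, the process $v$ is bounded, and we may define
\[
M_t=\int_0^tv_s\T dB_s,\qquad
\langle M\rangle_t=\int_0^t\|v_s\|^2ds,\qquad
Z_t=e^{\delta\langle M\rangle_t-2M_t}.
\]
Up to time $\tau$, It\^o's formula gives
\[
d(r^2)=2\big(\Tr D_\perp-r\,\n\T\nabla\Lo\big)dt+2r^2\,dM,
\qquad
dZ=(\delta+2)\|v\|^2Z\,dt-2Z\,dM .
\]
In the product rule the two $dM$ terms cancel, and the cross variation is $-4r^2\|v\|^2Z\,dt$. Thus
\begin{equation}
\label{eq:key}
d(r^2Z)=\Big(2\Tr D_\perp-2r\,\n\T\nabla\Lo-(2-\delta)\,r^2\|v\|^2\Big)Z\,dt=-2\,\Phi_\delta(\theta_t)\,Z\,dt .
\end{equation}

\medskip\noindent
\textbf{Step 3: One expectation.}
By Step~1 and Eq.~\ref{eq:key}, $r_t^2Z_t\le r_0^2$ up to time $\tau$.
Since $M$ is constant after $\tau$, raising this to the power $\delta/2$ gives
\begin{equation}
\label{eq:dom}
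r_{t\wedge\tau}^{\,\delta}\le r_0^\delta\,\exp\Big(\delta M_t-\tfrac12\delta^2\langle M\rangle_t\Big)\qquad\text{for all }t\ge0 .
\end{equation}
The exponential is a positive local martingale starting at $1$, so its mean is at most $1$ by Fatou's lemma.
Hence $\epsilon^\delta\,\mathbb P[\tau\le t]\le r_0^\delta$, and letting $t\to\infty$ gives $\mathbb P[\tau<\infty]\le(r_0/\epsilon)^\delta$.
A path with $\sup_tr_t\ge\epsilon$ reaches every level $\epsilon'\in(r_0,\epsilon)$, so applying this bound to $\epsilon'\uparrow\epsilon$ proves Eq.~\ref{eq:bound}.
For arbitrary $\epsilon,\rho>0$, attractivity follows with $\kappa=\min(\rho,1)^{1/\delta}\min(\epsilon,\epsilon_0)$. \qed

\medskip\noindent
\textbf{Non-gradient drifts.}
The proof is unchanged if $\nabla\Lo$ is replaced by a vector field $b$ with Lipschitz first derivatives, and $\nabla_{\n}^2\Lo$ by $\nabla_{\n}(\n\T b)$.
This gives \cite[Theorem~E.1]{chen} as well, with the drift there read as $-\mu$, which is the sign used in its proof.

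\section{Proofs for collapse and escape}
\label{app:rates}

\subsection{Proof of Theorem~\ref{thm:rates}}

The numbers $\alpha_\pm$ are finite because $\nabla\Lo$ is Lipschitz and $D_\perp=O(r^2)$.
Eqs.~\ref{eq:taylor} and~\ref{eq:key} were derived without Eq.~\ref{eq:hyp}, and they hold for every real $\delta$ and every $\epsilon<c$.
Take $\delta=0$, and let $h=\Phi_0/r^2$ off $A$ and $h=\alpha_-$ on $A$.
By Eq.~\ref{eq:taylor},
\begin{equation}
\label{eq:h}
\alpha_--o(1)\le h\le\alpha_++o(1)\qquad\text{uniformly as }r\to0 .
\end{equation}
Eq.~\ref{eq:key} says that $y_t=r_t^2e^{-2M_t}$ solves the linear ordinary differential equation $\dot y=-2h(\theta_t)y$.
Therefore, up to time $\tau$,
\begin{equation}
\label{eq:gbm}
r_t=r_0\exp\Big(M_t-\int_0^th(\theta_s)\,ds\Big).
\end{equation}
Choose $K>0$ with $\|v\|^2\le K$ for all small $\epsilon$.
We use the strong law for martingales \cite[Chapter~1]{mao}: a continuous local martingale with $M_0=0$ and $\langle M\rangle_t\le Kt$ satisfies $M_t/t\to0$ almost surely.

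(i) Take $\epsilon$ so small that $h\ge\alpha_-/2$ for $r\le\epsilon$, and put $p=\alpha_-/K$.
Then $\int_0^th\,ds\ge\frac p2\langle M\rangle_t$ up to time $\tau$.
So Eq.~\ref{eq:gbm} gives Eq.~\ref{eq:dom} with $p$ in place of $\delta$, and attractivity follows as in Step~3.
On $\{\tau=\infty\}$, Eq.~\ref{eq:gbm} and the strong law give $r_t\to0$.
By Eq.~\ref{eq:h}, the limit points of $t^{-1}\int_0^th\,ds$ then lie in $[\alpha_-,\alpha_+]$, and Eq.~\ref{eq:gbm} gives the stated rates.

(ii) Take $\epsilon$ so small that $h\le\alpha_+/2<0$ for $r\le\epsilon$.
Almost surely on $\{\tau=\infty\}$, Eq.~\ref{eq:gbm} and the strong law give $r_t\to\infty$, whereas $r_t<\epsilon$ on that event.
Hence $\mathbb P[\tau=\infty]=0$. \qed

\subsection{Proof of Corollary~\ref{cor:1d}}

Invariance gives $\Lo'(0)=D(0)=0$ as in Step~1, and $D\ge0$ forces $D'(0)=0$.
Near the origin, therefore, $D=O(\theta^2)$ and
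\[
\Phi_0(\theta)=\theta\Lo'(\theta)+D(\theta)=(\alpha+o(1))\,\theta^2 .
\]
Thus $v$ is bounded and Eq.~\ref{eq:h} holds with $\alpha_-=\alpha_+=\alpha$.
These are the only consequences of the regularity assumptions used in the preceding proof, so both of its conclusions apply. \qed

\end{document}
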